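# THE OPTIMAL ORDER OF CONVERGENCE FOR ROOT-FINDING WITH A GAUSSIAN PROCESS SLOPE AND SMALL NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joseph, Tian and Wu (2007) model a response function as a Gaussian process slope times the displacement from the root, and sample at the maximum likelihood estimate of the root. Correlation in the slope made little difference in their simulations. We determine what it contributes when the noise is small. Assume their model with known hyperparameters, on a compact interval where the slope does not vanish. Without noise, the design converges from any starting point with order at least $q$. Here $q=(1+\sqrt{1+2p})/2$ for the correlation $\exp(-\lambda|x|^p)$ with $0<p<2$, and $q=2$ for $p=2$. Matérn correlations of non-integer smoothness are also covered. This order is exact and optimal when the root is uniformly distributed. If the noise level is at most $\delta^{1+\gamma}$ for a fixed $\gamma>0$, the design reaches accuracy $\delta$ in $\log_q\log(1/\delta)+O_P(1)$ observations, and no sequential design saves more than $O_P(1)$ of them.

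*Key words and phrases:* Average-case complexity, Gaussian process, order of convergence, sequential design, stochastic approximation.

## 1. Introduction

A sequential search for a root has to approach the root and then average out the measurement errors. The theory of stochastic approximation is mainly about the second task. When runs are expensive and measurements are precise, as in computer experiments, the first task can take most of the budget.

Let $\theta$ be the root of an unknown function $M$, and let $y_n=M(x_n)+e_n$ be observed with errors of variance $\sigma^2$. Robbins and Monro (1951) update $x_n$ with prespecified gains, and Wu (1986) samples at the root of a fitted parametric curve. Joseph, Tian and Wu (2007) write $M(x)=\{\beta+\epsilon(x)\}(x-\theta)$, with $\epsilon$ a Gaussian process, and sample at the maximum likelihood estimate of $\theta$. We call this the JTW procedure. Its authors proved a consistency result, without a rate, for independent $\epsilon(x)$. They also showed that for $\sigma=0$ the likelihood has at least $n+1$ local maxima. To their surprise, a correlated $\epsilon$ did hardly better in simulations than an independent one. What, then, does the correlation contribute, and could another design make better use of it?

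The closest earlier results come from numerical analysis. For interpolatory iterations, the new error is roughly a product of earlier errors (Traub (1964)). Brent, Winograd and Wolfe (1973) showed that iterations based on function values cannot have order above two. A recent preprint (arXiv:2612.46638) finds the worst-case number of queries, up to an additive constant, for certain classes of smooth monotone concave functions. For Gaussian priors, Novak, Ritter and Woźniakowski (1995) proved that the average cost of accuracy $\delta$ under a conditional $r$-fold Wiener measure, $r\ge2$, is of order $\log\log(1/\delta)$. That result holds up to constant factors. For independent Gaussian slopes, Ding, Peres, Ranade and Zhai (2019) showed that no strategy converges faster than exponentially. Other recent work on stochastic root-finding, such as Frazier, Henderson and Waeber (2019) and Yu, Banerjee and Ritov (2025), keeps the noise level fixed.

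In this article we find the optimal number of observations under the JTW prior with small noise, up to an additive term that is bounded in probability. We know of no earlier result of this precision for root-finding under a Gaussian process prior. On a compact interval containing no other zero, the optimum is attained by the JTW procedure itself. It needs no bracketing and no good starting point.

Sections 2 and 3 describe the model and the procedure. Upper bounds on the error are given in Section 4, and the matching lower bound in Section 5. Section 6 finds the asymptotic error of a single step, and Section 7 concludes. Proofs are collected in the Appendix.

## 2. Modeling

The root and the design points lie in a compact interval $\mathcal X$, scaled to have length one. Write
$$y_n=M(x_n)+e_n,\qquad M(x)=g(x)(x-\theta).\tag{2.1}$$
The dependent error model of Joseph, Tian and Wu is
$$g=\beta+\epsilon,\qquad \epsilon\sim GP(0,\tau^2R),\qquad e_n\sim N(0,\sigma^2),\tag{2.2}$$
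where $\epsilon,e_1,e_2,\ldots$ are independent. We take $\beta>0$, $\tau>0$, $\sigma\ge0$ and $R$ as known. Let $\Omega_0$ be the event that $g$ has no zero in $\mathcal X$. It has positive probability, and it occurs whenever $M$ is increasing with $M'(\theta)>0$.

Except in Proposition 1, the stationary correlation function $R$ is of one of two types.

1. Its spectral density lies between two positive multiples of $(1+\omega^2)^{-\nu-1/2}$, where $\nu=k+\alpha$, $k\ge0$ is an integer and $0<\alpha<1$. This covers Matérn correlations of non-integer smoothness. It also covers $R(x)=\exp(-\lambda|x|^p)$, $0<p<2$, with $\nu=p/2$, whose spectral density is a symmetric stable density.
2. It is the Gaussian correlation $R(x)=\exp(-\lambda x^2)$. We then put $\nu=\infty$.

Define weights $a_j$ and a number $q\in(1,2]$ by
$$a_j=\min\{1,(\nu+2-j)_+\},\qquad \sum_{j\ge1}a_jq^{-j}=1.\tag{2.3}$$
For $0<p<2$ this gives $q=(1+\sqrt{1+2p})/2$. As $p$ increases to 2, $q$ increases to the order of the secant method. At $p=2$ it jumps to the order of Newton's method.

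Table 2.1. The order $q$ for some correlation functions.

| Correlation | $p=1/2$ | $p=1$ | $p=3/2$ | Matérn $3/2$ | Matérn $5/2$ | $p=2$ |
|---|---|---|---|---|---|---|
| $q$ | 1.207 | 1.366 | 1.500 | 1.740 | 1.886 | 2 |

## 3. Estimation

For a candidate root $t$, let $T(t)=\mathrm{diag}(x_1-t,\ldots,x_n-t)$ and $R_n=(R(x_i-x_j))_{i,j\le n}$. Let $d(t)$ have components $y_i-\beta(x_i-t)$, and put
$$\Sigma_n(t)=\sigma^2I+\tau^2T(t)R_nT(t),\qquad Q_n(t)=d(t)'\Sigma_n(t)^{-1}d(t).$$
Starting from any $x_1\in\mathcal X$, the JTW procedure takes a measurable choice of
$$x_{n+1}\in\arg\min_{t\in\mathcal X}\Phi_n(t),\qquad \Phi_n(t)=\log|\Sigma_n(t)|+Q_n(t).\tag{3.1}$$
When $\sigma=0$, the procedure stays at a point where it observes zero. Until then $\Phi_n=+\infty$ at the design points, so they are distinct.

The independent error model replaces $R_n$ by $I$. Even without noise, it gives superlinear convergence for at most two values of the true slope.

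**Proposition 1.** *Use (3.1) with $R_n=I$ and $\sigma=0$. Let $g$ be continuous and $\theta$ interior to $\mathcal X$. If $x_n\ne\theta$ for all $n$ and $(x_{n+1}-\theta)/(x_n-\theta)\to0$, then $g(\theta)\{g(\theta)-\beta\}=\tau^2$.*

## 4. Convergence

Our upper bound is deterministic. It requires that, for some $A\ge1$,
$$\inf_{\mathcal X}|g|\ge 1/A,\qquad Q_n(\theta)\le An,\qquad e_n^2\le An\sigma^2\quad\text{for all }n.\tag{4.1}$$
If $\sigma=0$, this is needed only until the root is hit.

Under (2.2), $Q_n(\theta)$ is the sum of the first $n$ squared standardized prediction errors, and these errors are independent $N(0,1)$ variables. Hence (4.1) holds for some $A$ almost surely on $\Omega_0$. Its probability given $\Omega_0$ tends to one as $A\to\infty$, uniformly in $\sigma$, $\theta$ and $x_1$.

For $\nu<\infty$ and normal errors, (4.1) also holds almost surely, for some $A$, for any fixed nonvanishing $g\in C^{k+2}(\mathcal X)$. This follows from (P2) and (P4) in the Appendix.

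Let $r_1\le\cdots\le r_n$ be the ordered values of $|x_i-\theta|$, $i\le n$, and put
$$\rho_n=\rho_n(\theta)=\prod_{j=1}^nr_j^{a_j}.$$
This product measures how precisely the data locate the root.

**Lemma 1.** *There are $n_0$ and $C$, depending only on $A,\beta,\tau,R$, with the following property. If (4.1) holds, $n\ge n_0$ and $|x_{n+1}-\theta|>\sigma e^{n^5}$, then*

(i) *at least $n/2$ of $r_1,\ldots,r_n$ are at most $\frac12e^{-n^3}$;*

(ii) $|x_{n+1}-\theta|\le e^{3n^2}r_1$;

(iii) $|x_{n+1}-\theta|\le e^{Cn^2}\rho_n$.

**Theorem 1.** *Under (4.1), the JTW procedure satisfies*
$$|x_{n+1}-\theta|\le\max\{\exp(-cq^n),\ \sigma e^{n^5}\},\qquad n\ge n_0,$$
*for every $\sigma\ge0$ and every starting point. The constants $c>0$ and $n_0$ depend only on $A,\beta,\tau,R$.*

The factor $e^{n^5}$ is crude. It is $\sigma^{-o(1)}$ for $n=O(\log\log(1/\sigma))$, which is the range we need.

For $\sigma=0$, the proof shows that eventually each new point is closer to $\theta$ than all earlier ones, unless the root is hit. The global minimum of $\Phi_n$ then lies in one of the two intervals adjacent to $x_n$. This supports a computational shortcut suggested by Joseph, Tian and Wu.

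With the Gaussian correlation, (4.1) is restrictive for a fixed function. The next result does without it.

**Theorem 2.** *Let $\sigma=0$ and let $R$ be Gaussian. Suppose $M$ is a real entire function whose only zero in $\mathcal X$ is a simple zero at $\theta$. Then, from any starting point, there is $c>0$ such that $|x_n-\theta|\le\exp(-c2^n)$ for all large $n$.*

On suitable intervals, this covers the noiseless versions of three of the four test functions of Joseph, Tian and Wu.

## 5. Optimality

The product $\rho_n$ also limits what any design can learn, because the likelihood is flat on that scale.

**Lemma 2.** *Let $\sigma=0$. For any distinct $x_1,\ldots,x_n,s\in\mathcal X$, any responses, and $|t-s|\le\rho_n(s)/4$,*
$$|\Phi_n(t)-\Phi_n(s)|\le e^{Cn^2}\{1+Q_n(s)\}\frac{|t-s|}{\rho_n(s)},$$
*where $C$ depends only on $\beta,\tau,R$.*

**Theorem 3.** *Assume (2.2), with $\theta$ uniform on $\mathcal X$ and independent of $\epsilon$ and the errors. There are $C,c>0$, depending only on $\beta,\tau,R$, such that for every $\sigma\ge0$, every possibly randomized sequential design in $\mathcal X$, and every $K>0$,*
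$$P\{|x_n-\theta|\le\exp(-Kq^n)\text{ for some }n\ge1\}\le Ce^{-cK}.$$

Any estimator can serve as the next design point, so the bound applies to estimators as well. Let $N(\delta)=\min\{n:|x_n-\theta|\le\delta\}$.

**Corollary 1.** *In the setting of Theorem 3, fix $\gamma>0$ and let $\delta\to0$ with $0\le\sigma\le\delta^{1+\gamma}$. Conditionally on $\Omega_0$, the JTW procedure has*
$$N(\delta)=\frac{\log\log(1/\delta)}{\log q}+O_P(1).$$
*Every sequential design, even one depending on $\delta$ and $\sigma$, has $N(\delta)\ge\log\log(1/\delta)/\log q-O_P(1)$.*

## 6. The Error of a Single Step

Without noise, the error can be found up to a factor $1+o(1)$. For fixed $\theta$, let $m_n$ and $s_n^2$ be the conditional mean and variance of $g(x_n)$ given $y_1,\ldots,y_{n-1}$. The variables $Z_n=\{g(x_n)-m_n\}/s_n$ are independent $N(0,1)$.

**Theorem 4.** *Assume (2.2) with $\sigma=0$, $\theta$ interior to $\mathcal X$ and $x_1\neq\theta$. Almost surely on $\Omega_0$, the JTW procedure satisfies*
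$$\frac{x_{n+1}-\theta}{x_n-\theta}\sim-\frac{s_nZ_n}{g(\theta)}.\tag{6.1}$$
*For $R(x)=\exp(-\lambda|x|^p)$ this yields*
$$\frac{x_{n+1}-\theta}{(x_n-\theta)|x_{n-1}-\theta|^{p/2}}\sim-\frac{\tau\sqrt{2\lambda}}{g(\theta)}Z_n\qquad(0<p<2),\tag{6.2}$$
$$\frac{|x_{n+1}-\theta|}{(x_n-\theta)^2}\sim\sqrt{\frac{2\lambda}{n}}\left|\frac{Z_n}{Z_{n-1}}\right|\qquad(p=2).\tag{6.3}$$

For Newton's method, the left side of (6.3) tends to $|M''(\theta)/\{2M'(\theta)\}|$. For the JTW procedure, which uses no derivative, it behaves like $\sqrt{2\lambda/n}$ times the modulus of a standard Cauchy variable. It therefore tends to zero in probability on $\Omega_0$.

## 7. Conclusions

When the noise is small, correlation in the slope makes the JTW procedure superlinear. Under its own model, with a uniform root and no other zero in the interval, it comes within $O_P(1)$ observations of the best possible design. The version with independent slopes and fixed hyperparameters is superlinear only in exceptional cases.

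These results are asymptotic. They do not contradict simulations with ten observations and appreciable noise. We have not treated estimated hyperparameters, integer $\nu$, slopes that vanish in the interval, or accuracies of order $\sigma$ and below.

## Appendix

**Preliminaries.**

Unless stated otherwise, we place the origin at $\theta$, so $\mathcal X\subset[-1,1]$. The constants $C,c>0$ may change from line to line. Put $H=\min(\nu,1)$ and $\kappa=n^{2/3}$. Square brackets denote divided differences. Fix a smooth $\psi$ that equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\tau^2R$ on $\mathbb R$, with norm $\|\cdot\|$. For a function or vector $w$, let $\|w\|_n$ be the least norm of an element of $\mathcal H$ that agrees with $w$ at $x_1,\ldots,x_n$. We use the following standard facts; see Wendland (2005) and, for the Gaussian kernel, Steinwart, Hush and Scovel (2006).

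(P1) For $f\in\mathcal H$, $|f(x)|\le\tau\|f\|$ and $|f(x)-f(x')|\le C\|f\||x-x'|^H$. The conditional variance of $\epsilon(x)$, given $\epsilon$ on a finite set, is the supremum of $f(x)^2/\|f\|^2$ over nonzero $f$ vanishing on that set.

(P2) If $\nu<\infty$, the norm is equivalent to the $L^2$ Sobolev norm of order $\nu+\frac12$. Hence $\|f_1f_2\|\le C\|f_1\|\|f_2\|$, $\|f\|_{C^{k,\alpha}}\le C\|f\|$, and $\|f(\cdot/r)\|\le Cr^{-\nu}\|f\|$ for $0<r\le1$.

(P3) If $\nu=\infty$, then $f=e^{-\lambda x^2}\sum c_jx^j$ has $\tau^2\|f\|^2=\sum c_j^2/\gamma_j$, where $\gamma_j=(2\lambda)^j/j!$. Hence $|f(\zeta)|\le\tau\|f\|e^{2\lambda|\zeta|^2}$ on $\mathbb C$. Also $\|e^{-\lambda x^2}P\|\le C^{j+1}\sqrt{j!}$ if $P$ is monic of degree $j$ with all zeros in $[-1,1]$.

For a real entire $f$ and $\Lambda>0$, Cauchy's estimate bounds a divided difference of order $j$ on $[-1,1]$ by $\Lambda^{-j}\max_{|\zeta|\le\Lambda+1}|f(\zeta)|$. Newton interpolation of $e^{\lambda x^2}f$ and (P3) therefore give
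$$\|f\|_n\le C\max_{|\zeta|\le\Lambda+1}|e^{\lambda\zeta^2}f(\zeta)|\sum_{j<n}(C/\Lambda)^j\sqrt{j!}\qquad(\nu=\infty).\tag{A.1}$$

(P4) $Q_n(t)$ is the minimum over $z\in\beta+\mathcal H$ of
$$\|z-\beta\|^2+\sigma^{-2}\sum_{i\le n}\{y_i-z(x_i)(x_i-t)\}^2.$$
For $\sigma=0$, the sum is replaced by the constraint that its terms vanish. Denote the minimizer by $z_{n,t}$.

(P5) Let $D(u)=|\sigma^2I+\tau^2\mathrm{diag}(u)R_n\mathrm{diag}(u)|$. As a function of one coordinate, $D$ is a multiple of $\sigma^2+vu_i^2$, where $v\in[0,\tau^2]$ is a conditional variance of $\epsilon(x_i)$. Thus $D$ is nondecreasing in each $|u_i|$. If $\sigma+|u_i'|\le b(\sigma+|u_i|)$ with $b\ge1$, replacing $u_i$ by $u_i'$ multiplies $D$ by at most $Cb^2$.

**Proof of Proposition 1.**

Put $t=x_{n+1}$ and $z_i=g(x_i)x_i/(x_i-t)$. For large $n$, $t$ is interior, and $\Phi_n'(t)=0$ gives
$$\sum_{i\le n}\frac{x_n}{x_i-t}\{z_i(z_i-\beta)-\tau^2\}=0.$$
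The hypothesis implies $\sum_{i<n}|x_n/x_i|\to0$. Hence the $z_i$ are bounded, and the terms with $i<n$ sum to $o(1)$. The last term tends to $g(0)\{g(0)-\beta\}-\tau^2$, which must be zero.

**Proof of Lemma 1.**

Throughout, $n$ is large in terms of $A,\beta,\tau,R$. The hypothesis gives $\sigma<e^{-n^5}$.

*A preliminary bound.* For $l\le n$, let $t=x_{l+1}$, $G=z_{l,0}$, $z=z_{l,t}$ and $B^2=Q_l(t)$. By (4.1), (P1) and (P4), for $i\le l$,
$$|x_i|/A\le|M(x_i)|\le(\beta+\tau B)|x_i-t|+\sigma(B+\sqrt{An}).$$
So $\sigma+|x_i|\le C(B+\sqrt n)(\sigma+|x_i-t|)$. Now $\Phi_l(t)\le\Phi_l(0)$ and (P5) give $B^2\le Q_l(0)+n\log\{C(B^2+n)\}$. The last term is at most $n\log(2Cn)+(B^2+n)/2$, and so
$$B^2\le2Q_l(0)+Cn\log n.\tag{A.2}$$
By (4.1), $B=o(\kappa)$. Thus $G$ and $z$ are bounded by $\kappa$, their $H$-Hölder constants are at most $\kappa$, and for $i\le l$,
$$|M(x_i)-G(x_i)x_i|\le\kappa\sigma,\qquad|M(x_i)-z(x_i)(x_i-t)|\le\kappa\sigma,\tag{A.3}$$
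$$\sigma+|x_i|\le\kappa(\sigma+|x_i-t|).\tag{A.4}$$
In particular, $F(x)=z(x)(x-t)-G(x)x$ satisfies $|F(x_i)|\le2\kappa\sigma$. Applying (A.4) with $l=j-1$ gives
$$|x_i-x_j|\ge\frac{\max(|x_i|,|x_j|)}{3\kappa}\qquad\text{if }i<j\le n+1\text{ and }|x_i|\ge2\kappa\sigma.\tag{A.5}$$

*Part (i).* Put $h=e^{-n^3}$. We count the points with $|x_i|>h/2$. By (A.5), two such points of the same sign have values of $\log|x_i|$ at least $1/(3\kappa)$ apart. So at most $2(3\kappa n^{1/4}+1)=o(n)$ of them exceed $\exp(-n^{1/4})$ in modulus.

For the others, $\log(1/|x_i|)$ lies in one of $O(\log n)$ intervals $[L,(1+H/2)L]$ with $n^{1/4}\le L\le2n^3$. It suffices to show that no interval receives three points.

Suppose one receives $x_i$, $x_j$ and $t=x_{l+1}$, with $i<j\le l$. Take $G,z,F$ at step $l$. At $x_i$ and $x_j$, the linear function
$$\{z(0)-G(0)\}x-tz(0)$$
differs from $F$ by at most $3\kappa e^{-(1+H)L}$. Its modulus there is thus at most $5\kappa e^{-(1+H)L}$. By (A.5), both $|z(0)-G(0)||x_i|$ and $|tz(0)|$ are at most $C\kappa^2e^{-(1+H)L}$. Since $|x_i|,|t|\ge e^{-(1+H/2)L}$, we obtain $|G(0)|\le C\kappa^2e^{-HL/2}=o(1)$. But (A.3) gives
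$$|G(0)|\ge1/A-2\kappa\sigma/h-\kappa e^{-HL}\ge1/(2A),$$
a contradiction.

*Part (ii).* From now on $l=n$ and $t=x_{n+1}$. Let $x_*$ be a design point with $|x_*|=r_1\le h/2$, and suppose $r_1<e^{-3n^2}|t|$. From $|F(x_*)|\le2\kappa\sigma$ we get $|z(x_*)|\le6\kappa e^{-3n^2}$. Hence $|z|\le e^{-2n^2}$ on $J=[-h,h]$.

Let $S=\{i\le n:x_i\in J\}$. For $i\in S$, (A.3) gives $|x_i|/A\le e^{-2n^2}(|x_i|+|t|)+\kappa\sigma$. Therefore $|x_i|\le e^{-n^2}|t|$ and $|x_i-t|\ge|t|/2$.

Let $D_S(a)$ be $D(u)$ with $u_i=a$ on $S$ and $u_i=x_i$ elsewhere. By (P5) and (A.4),
$$|\Sigma_n(0)|\le D_S(e^{-n^2}|t|),\qquad|\Sigma_n(t)|\ge(C\kappa^2)^{-n}D_S(|t|/2).$$
Now $D_S(a)$ is a positive multiple of $\prod_j(\sigma^2+a^2\mu_j)$. The $\mu_j$ are the eigenvalues of the conditional covariance matrix of $(\epsilon(x_i))_{i\in S}$ given $(x_i\epsilon(x_i)+e_i)_{i\notin S}$, computed under (2.2) with the points held fixed.

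The largest eigenvalue $\mu$ is at least the variance of $\epsilon(x_*)$ given $\epsilon(x_i)$, $i\notin S$. Those points are at distance at least $h/2$ from $x_*$. Apply (P1) to $\psi(2(x-x_*)/h)$ if $\nu<\infty$, and to $e^{-\lambda x^2}\prod_{i\notin S}(x-x_i)$ if $\nu=\infty$. This gives $\mu\ge e^{-Cn^4}$, so $\sigma^2\le e^{-2n^2}t^2\mu$.

It follows that $D_S(|t|/2)/D_S(e^{-n^2}|t|)\ge e^{2n^2}/8$. Thus
$$\Phi_n(t)-\Phi_n(0)\ge2n^2-Cn\log n-An>0,$$
which contradicts (3.1).

*Part (iii).* By (ii), $r_1>e^{n^5-3n^2}\sigma$, so (A.5) holds for all pairs. Also $|x_*-t|\le2e^{3n^2}r_1$, so (A.3) gives $|z(x_*)|\ge e^{-3n^2}/(4A)$. Hence $|z|\ge e^{-4n^2}$ on $J$. By (A.5), the Lagrange polynomials $\ell_i$ of any set of design points satisfy $|\ell_i(0)|\le(3\kappa)^n$.

If $\nu=\infty$, interpolate at all $n$ points:
$$-tz(0)=F(0)=\sum_iF(x_i)\ell_i(0)+F[x_1,\ldots,x_n,0]\prod_i(-x_i).$$
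By (P3) and Cauchy's estimate with $\Lambda=1$, the divided difference has modulus at most $C\kappa$. So $|t|\le e^{Cn^2}(\sigma+\rho_n)$.

If $\nu<\infty$, let $\xi_1,\ldots,\xi_{k+2}$ be the design points nearest to 0. They lie in $J$ by (i). By (P2), the function $v=1-G/z$ has $C^{k,\alpha}(J)$ norm at most $e^{Cn^2}$. Since $xv(x)=t+F(x)/z(x)$,
$$(-1)^{k+1}v[\xi_1,\ldots,\xi_{k+2}]\prod_i\xi_i=\sum_i\xi_iv(\xi_i)\ell_i(0)=t+\sum_i\frac{F(\xi_i)}{z(\xi_i)}\ell_i(0).$$
The nodes have diameter $\Delta\ge r_{k+2}/(3\kappa)$. The divided difference is a difference of two values of $v^{(k)}/k!$ in their convex hull, divided by $\Delta$. Its modulus is thus at most $e^{Cn^2}\Delta^{\alpha-1}$, and again $|t|\le e^{Cn^2}(\sigma+\rho_n)$.

In both cases $e^{Cn^2}\sigma\le|t|/2$, which proves (iii).

**Proof of Theorem 1.**

We may assume $|x_{n+1}|>\sigma e^{n^5}$. Then $|x_{l+1}|>\sigma e^{l^5}$ for all $n_0\le l\le n$. Otherwise Lemma 1(ii) would give $|x_{n+1}|\le\sigma e^{3n^2+(n-1)^5}\le\sigma e^{n^5}$.

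So Lemma 1 applies at each such step $l$. After enlarging $n_0$,
$$|x_{l+1}|\le e^{Cl^2}r_1r_2^H\le e^{Cl^2-Hl^3}r_1<r_1,\tag{A.6}$$
where $r_1,r_2$ refer to step $l$. Each new point is therefore the closest so far. Moreover $L_l=\log(1/|x_l|)\ge(l-1)^3$ for $n_0<l\le n+1$.

Let $\nu<\infty$. For $n_0+k+2\le l\le n$, Lemma 1(iii) reads
$$L_{l+1}\ge\sum_ja_jL_{l+1-j}-Cl^2.$$
Put $L_l'=L_l-2Cl^2/\nu$, and note that $\sum a_j=1+\nu$. For $n_0$ large, we get $L_l'\ge1$ for $l>n_0$, and $L_{l+1}'\ge\sum a_jL_{l+1-j}'$ in the range above. Induction and (2.3) give $L_l'\ge q^{l-n_0-k-2}$.

Let $\nu=\infty$ and put $V_l=L_1+\cdots+L_l-2Cl^2$. Lemma 1(iii) gives $L_{l+1}\ge V_l+Cl^2$, and hence $V_{l+1}\ge2V_l$ if $n_0\ge5$. Since $V_{n_0}\ge1$ for $n_0$ large, $L_{n+1}\ge2^{n-n_0}$.

**Proof of Theorem 2.**

Here constants may depend on $M$. We may assume the root is never hit. The function $g$ is entire and bounded away from zero on $\mathcal X$. For each $\eta>0$, (A.1) with $\Lambda$ large gives
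$$Q_n(0)^{1/2}=\|g-\beta\|_n\le C_\eta\eta^n\sqrt{n!}.$$
Put $t=x_{n+1}$ and $z=z_{n,t}$. The derivation of (A.2) used no bound on $Q_n(0)$, so $1+\|z-\beta\|\le C_\eta\eta^n\sqrt{n!}$.

The function $F(x)=z(x)(x-t)-M(x)$ vanishes at $x_1,\ldots,x_n$. Hence
$$|M(t)|=|F[x_1,\ldots,x_n,t]|\prod_i|t-x_i|.$$
Use (P3) and Cauchy's estimate, with $\Lambda=\sqrt n$ for $z(x)(x-t)$ and $\Lambda=1/\eta$ for $M$. The divided difference is then at most $C_\eta(C\eta)^n$ in modulus, with $C$ free of $\eta$. Taking $\eta$ small gives $|t|\le4^{-n}\prod|t-x_i|$ for large $n$.

If $|t|\ge|x_i|$ for some $i$, the right side is at most $2\cdot4^{-n}|t|$, which is impossible. Therefore $|x_{n+1}|\le2^{-n}\rho_n$, and so $\rho_{n+1}\le2^{-n}\rho_n^2$. Since $\rho_n\le1$, the result follows.

**Proof of Lemma 2.**

Place the origin at $s$, so that $|t|\le\rho_n/4\le r_1/4$. Let $G=z_{n,0}$ and $w_i=G(x_i)t/(x_i-t)$. Then
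$$\Phi_n(t)-\Phi_n(0)=2\sum_i\log|1-t/x_i|+\|G-\beta+w\|_n^2-\|G-\beta\|_n^2.$$
The logarithmic term has modulus at most $4n|t|/\rho_n$. So it suffices to prove
$$\|w\|_n\le e^{Cn^2}\{1+Q_n(0)^{1/2}\}|t|/\rho_n.\tag{A.7}$$

Let $\nu<\infty$ and $m=\min(n,k+1)$. Let $P$ be the monic polynomial whose zeros are the $m$ design points nearest to 0. Put $r=r_{k+2}$ if $n\ge k+2$, and $r=1$ otherwise. The smooth function
$$V(x)=\frac{t}{x-t}\left\{1-\psi(x/r)\frac{P(x)}{P(t)}\right\}$$
equals $t/(x_i-t)$ at every $x_i$, so $GV$ interpolates $w$. With $\tilde P(\xi)=r^{-m}P(r\xi)$,
$$V(x)=\frac{tr^{m-1}}{P(t)}U(x/r),\qquad U(\xi)=\frac{\tilde P(t/r)-\psi(\xi)\tilde P(\xi)}{\xi-t/r}.$$
Here $\tilde P$ is monic with zeros in $[-1,1]$, and $|t/r|\le1/4$. On $[-\frac12,\frac12]$, $U$ is a polynomial with bounded coefficients. Elsewhere its denominator is bounded away from zero, and for $|\xi|\ge1$ its numerator is constant. Thus $\|U\|\le C$.

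Since $|P(t)|\ge(3/4)^mr_1\cdots r_m$, (P2) gives $\|V\|\le C|t|/\rho_n$. It also gives $\|GV\|\le C(1+\|G-\beta\|)\|V\|$, which proves (A.7).

If $\nu=\infty$, define $V$ in the same way with $m=n$ and with $\psi$ replaced by 1. Then $V$ is a polynomial bounded by $C^n|t|/\rho_n$ on $|\zeta|\le2$. Apply (P3) and (A.1) to $GV$ with $\Lambda=1$.

**Proof of Theorem 3.**

Like Ding et al. (2019), we bound the concentration of the conditional law of the root. A noisy design is a randomized noiseless design, so we may take $\sigma=0$ and condition on the randomization. We may also assume that the points are distinct, by querying a fresh point whenever the requested value is already known.

The posterior density of $\theta$ is then proportional to $e^{-\Phi_n/2}$ on $\mathcal X$, and $EQ_n(\theta)=n$. With $C$ from Lemma 2, put
$$d_n(s)=\frac{\rho_n(s)}{4e^{Cn^2}\{1+Q_n(s)\}}.$$
The posterior density varies by a factor of at most $e^{1/4}$ on $\mathcal X\cap[s-d_n(s),s+d_n(s)]$. This interval has length at least $d_n(s)$.

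For $0<u\le1/3$, let $\mathcal B=\{s\in\mathcal X:|x_{n+1}-s|\le ud_n(s)\}$. If it is nonempty, choose $s^*\in\mathcal B$ with $d^*=d_n(s^*)\ge\frac12\sup_{\mathcal B}d_n$. Then $\mathcal B$ has measure at most $4ud^*$ and lies within $3ud^*\le d^*$ of $s^*$. Its posterior probability is therefore at most $6u$. Hence
$$P\{|x_{n+1}-\theta|\le ud_n(\theta)\}\le6u,$$
and this is trivial for $u>1/3$.

For $b\ge1$, take $u=1/(bn^2)$. Also $P\{Q_n(\theta)>bn^3\}\le1/(bn^2)$ and $P(|x_1-\theta|\le1/b)\le2/b$. Put $L_n=\log(1/|x_n-\theta|)$. With probability at least $1-C/b$,
$$L_1\le\log b,\qquad L_{n+1}\le\log(1/\rho_n)+Cn^2+2\log b\quad\text{for all }n.$$

Let $W_n=\max_{i\le n}q^{-i}L_i$. The $j$th largest of $L_1,\ldots,L_n$ is at most $W_nq^{n+1-j}$. By (2.3), $\log(1/\rho_n)\le W_nq^{n+1}$. Thus
$$W_{n+1}\le W_n+q^{-n-1}(Cn^2+2\log b).$$
So $\sup_nW_n\le C(1+\log b)$ with probability at least $1-C/b$, which gives the assertion.

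**Proof of Corollary 1.**

Choose $A$ so that (4.1) has conditional probability as near one as desired. With $c$ from Theorem 1, take $n=\lceil\log_q\{c^{-1}\log(1/\delta)\}\rceil$. For small $\delta$, we have $n\ge n_0$ and $\sigma e^{n^5}\le\delta$, so $N(\delta)\le n+1$.

For any design, Theorem 3 with $K=q^j$ gives
$$P\{N(\delta)\le\log_q\log(1/\delta)-j\mid\Omega_0\}\le C\exp(-cq^j)/P(\Omega_0).$$

**Proof of Theorem 4.**

Let $w_i=g(x_i)t/(x_i-t)$, and let $\hat w$ be the minimum norm interpolant of $w_1,\ldots,w_{n-1}$. Factoring the likelihood gives
$$\Phi_n(t)=\Phi_{n-1}(t)+\log\{s_n^2(x_n-t)^2\}+\left\{Z_n+\frac{w_n-\hat w(x_n)}{s_n}\right\}^2.\tag{A.8}$$
Given the past, $g(x_n)$ has a density, and $\Phi_n'(0)$ is a quadratic in $g(x_n)$ with leading coefficient $2/(x_ns_n^2)$. By induction, almost surely no $x_n$ or $y_n$ is zero.

Fix such an outcome in $\Omega_0$ for which (4.1) holds and $n^{-2}\le|Z_n|\le n$ eventually. Almost every outcome in $\Omega_0$ qualifies. Call a sequence *negligible* if it is $O(e^{-cn^3})$ for some $c>0$. By Lemma 1 and (A.6), $x_n$ and $x_{n+1}/x_n$ are negligible. So is $s_n\le C|x_n-x_{n-1}|^H$.

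*Proof of (6.1).* Let $t=u_nx_n$, with $u_n$ negligible. Lemma 1(iii) gives $|t|/\rho_{n-1}\le e^{Cn^2}|u_n|$. By Lemma 2, $\Phi_{n-1}(t)-\Phi_{n-1}(0)$ is negligible. By (A.7), $\|\hat w\|\le e^{Cn^2}|u_n|$. Therefore
$$|\hat w(x_n)|\le|w_{n-1}|+C\|\hat w\||x_n-x_{n-1}|^H$$
is at most $|u_n|$ times a negligible sequence. Since $w_n=g(x_n)u_n/(1-u_n)$, (A.8) becomes
$$\Phi_n(u_nx_n)=\Phi_{n-1}(0)+\log(s_n^2x_n^2)+\{Z_n+g(x_n)u_n(1+\eta_n)/s_n\}^2+\eta_n',$$
with $\eta_n,\eta_n'$ negligible.

For $u_n=-s_nZ_n/g(x_n)$, the point $u_nx_n$ eventually lies in $\mathcal X$ and the square is negligible. By (3.1), the square is then negligible for $u_n=x_{n+1}/x_n$ too. As $|Z_n|\ge n^{-2}$ and $g(x_n)\to g(0)$, (6.1) follows.

*Proof of (6.2).* Put $d=|x_n-x_{n-1}|\sim|x_{n-1}|$ and $f=\tau^2\{R(\cdot-x_n)-R(\cdot-x_{n-1})\}$. Project onto the span of $R(\cdot-x_i)$, $i<n$, to get
$$s_n^2=\|f\|^2-\|f\|_{n-1}^2,\qquad\|f\|^2\sim2\lambda\tau^2d^p.$$
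For $i<n$, let $b_i=\max(|x_i|,|x_{n-2}|)$, and let $p'=\min(p,1)>p/2$. Then $|f(x_i)|\le Cd^{p'}b_i^{p-p'}$. By (A.5), the other points among $x_1,\ldots,x_{n-1}$ are at distance at least $b_i/(3\kappa)$ from $x_i$. So $\sum_{i<n}f(x_i)\psi(3\kappa(x-x_i)/b_i)$ interpolates $f$, and (P2) gives
$$\|f\|_{n-1}\le Cn\kappa\,d^{p/2}(d/|x_{n-2}|)^{p'-p/2}=o(d^{p/2}).$$
Hence $s_n^2\sim2\lambda\tau^2|x_{n-1}|^p$.

*Proof of (6.3).* Put $m=n-1$, $P(x)=\prod_{i\le m}(x-x_i)$ and $b=\sum_{i\ge1}|x_i|<\infty$. The coefficient of $x^{m-j}$ in $P$ has modulus at most $b^j/j!$. So (P3) gives
$$\tau^2\|e^{-\lambda x^2}P\|^2=\gamma_m^{-1}\{1+O(1/m)\}.$$

Conversely, let $f=e^{-\lambda x^2}\tilde f\in\mathcal H$ vanish at $x_1,\ldots,x_m$, with $\tilde f=\sum c_jx^j$. Then $\tilde f(x_n)=P(x_n)\tilde f[x_1,\ldots,x_n]$. The divided difference of $x^{m+j}$ is the complete symmetric polynomial of degree $j$ in $x_1,\ldots,x_n$, whose modulus is at most $b^j$. By the Cauchy–Schwarz inequality,
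$$|\tilde f[x_1,\ldots,x_n]|^2\le\tau^2\|f\|^2\sum_{j\ge0}\gamma_{m+j}b^{2j}=\tau^2\|f\|^2\gamma_m\{1+O(1/m)\}.$$
Together with (P1), these two bounds give
$$s_n\sim\tau\gamma_m^{1/2}|P(x_n)|\sim\tau\gamma_{n-1}^{1/2}\prod_{i<n}|x_i|.$$
So $s_n/s_{n-1}\sim\sqrt{2\lambda/n}\,|x_{n-1}|$. Dividing (6.1) at step $n$ by (6.1) at step $n-1$ gives (6.3).
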